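# Entropic Quantum Non-Malleability – Error Thresholds and Entangled Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Alagic and Majenz call a quantum encryption scheme ε-non-malleable if no attack raises the adversary's mutual information with the plaintext by more than an unavoidable term plus ε. We ask how small ε must be for this to protect against an adversary who is entangled with the plaintext. We consider one-time, perfectly correct, symmetric-key schemes for $n$-qubit messages.

The effective channel of any attack is shown to be $O(2^n\sqrt\varepsilon+2^{-n})$-close to the ideal one, whatever the ciphertext length. The threshold $\varepsilon\approx4^{-n}$ is optimal up to a polynomial factor: there is a scheme with $\varepsilon=O(n^34^{-n})$ in which an entangled adversary controls one bit of the output.

Adding at least $n$ tag qubits in a suitable state yields total authentication whenever $2^n\varepsilon\to0$, also for non-unitary schemes. For unitary schemes with a prescribed tag state, this exponent is optimal too.

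Finally, we give an explicit, efficient and perfectly secret scheme with exponentially small ε whose key is recovered, with probability 0.99, by an adversary maximally entangled with the plaintext. The counterexamples rest on a new lower bound for the conditional mutual information.

## 1 Prologue

Non-malleability means that tampering with a ciphertext does not change the message in a useful way. For quantum messages it was first defined by Ambainis, Bouda and Winter [ABW09]. Alagic and Majenz [AM17], [Maj18, Chapter 5] gave an entropic definition with two aims: to cover adversaries with side information, and to exclude the injection of a chosen plaintext.

Their characterization theorem turns the entropic condition into an operational one. For plaintext $A$ and ciphertext $C$, the effect of any attack is within $O(|A|^{9/2}|C|\sqrt\varepsilon)$ of a channel that either leaves the message alone or replaces it with a random decryption. This is informative only for very small ε. Majenz, Schaffner and van Wier [MSW19] later took the conclusion of the theorem, with negligible error, as their definition. Lancien and Majenz [LM20] shortened the key by using a notion that restricts side information.

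It seems not to have been asked whether the dimension factors are needed. There is a reason to suspect that they are. An adversary who is maximally entangled with the plaintext already has the largest possible mutual information with it, so the definition says almost nothing about her. She is constrained only through what less entangled adversaries could do by imitating her.

We determine how strong this indirect constraint is. Write $\varepsilon=2^{-\kappa n}$, where $n$ is the number of message qubits, not counting tags.

| Conclusion, as $n\to\infty$ | Holds | Can fail |
|---|---|---|
| Ideal effective channel on inputs with separable side information | whenever $\varepsilon\to0$ (Theorem 4.3) | |
| Ideal effective channel on all inputs | for $\kappa>2$ (Theorem 4.3) | for $\kappa<2$ (Theorem 5.8) |
| Authentication from a unitary scheme and a prescribed tag of at least $n$ qubits | for $\kappa>1$ (Theorem 4.4) | for $\kappa<1$ (Theorem 5.7) |

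In particular, the definitions of [AM17] and [MSW19] differ at negligible error. This does not contradict [AM17, Maj18], whose theorems assume a sufficiently large exponent.

Theorem 4.4 also covers non-unitary schemes. Total authentication [GYZ17] was known to follow from tagging a 2-design [AM17, Por17], and the case of general non-malleable schemes is left open in [Maj18].

## 2 Introduction

This chapter fixes the notation and recalls the security definitions.

### 2.1 Distance measures and entropies

All systems are finite-dimensional, logarithms have base 2, and constants in $O(\cdot)$ are absolute. We write $\tau$ for the maximally mixed state, $\phi^+$ for the maximally entangled state, $\langle\sigma\rangle$ for the channel with constant output $\sigma$, and $h$ for the binary entropy. A norm without subscript is the operator norm.

The Bures distance of positive operators is defined by
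$$\beta(\omega,\sigma)^2=\operatorname{tr}\omega+\operatorname{tr}\sigma-2\|\sqrt\omega\sqrt\sigma\|_1 .$$
It is a metric that contracts under trace non-increasing completely positive (CP) maps, and its square is additive under direct sums. For states, $\beta^2\le D(\omega\|\sigma)$. In general,
$$\big|\sqrt{\operatorname{tr}\omega}-\sqrt{\operatorname{tr}\sigma}\big|\le\beta,\qquad \|\omega-\sigma\|_1\le\big(\sqrt{\operatorname{tr}\omega}+\sqrt{\operatorname{tr}\sigma}\big)\beta. \tag{2.1}$$

By the Alicki–Fannes inequality [AF04], changing a state by $\delta\le1/2$ in trace norm changes $I(A:B|R)$ by at most $8\delta\log|A|+4h(\delta)$. We also use Frenkel's formula [Fre23], in the form given in [HT24]. For states $\omega$ and $\sigma$,
$$D(\omega\|\sigma)=\log e\int_1^\infty\left(\frac{\operatorname{tr}(\omega-\gamma\sigma)_+}{\gamma}+\frac{\operatorname{tr}(\sigma-\gamma\omega)_+}{\gamma^2}\right)d\gamma. \tag{2.2}$$

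A state has *Schmidt number* at most $r$ if it is a mixture of pure states of Schmidt rank at most $r$.

**Lemma 2.1.** *If a linear map $\Delta$ satisfies $\|\Delta(\rho)\|_1\le\delta$ on pure product states, then $\|\Delta(\rho)\|_1\le4r\delta$ on states of Schmidt number at most $r$.*

*Proof.* Write a pure state as $\sum_{i,j\le r}\sqrt{p_ip_j}\,|i\rangle\langle j|\otimes|i\rangle\langle j|$. By polarization, $|i\rangle\langle j|$ is a linear combination of pure states whose coefficients have absolute sum at most 2. Finally, $(\sum_i\sqrt{p_i})^2\le r$. ∎

### 2.2 Encryption schemes and attacks

A *scheme* consists of a random key $k$ from a finite set and channels $E_k:A\to C$ and $D_k:C\to A\oplus\mathbb C|\bot\rangle$ with $D_kE_k=\mathrm{id}$. As in [MSW19], the rejection flag $\bot$ is classical. We keep the name $A$ for the output system, and write $E_K$ and $D_K$ for the key averages. The key distributions in our constructions are rational, so they can be made uniform by repeating keys.

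An *attack* is a channel $CB\to C\tilde B$, where $B$ is the side information. We take it to be an isometry $V$. This loses nothing, since giving the Stinespring environment to the adversary can only increase the mutual informations and distances that we bound. Decompose
$$V=\mathbb 1_C\otimes\Gamma+W,\qquad \Gamma=\operatorname{tr}_CV/|C| .$$
Then $\|\Gamma\|\le1$, $\|W\|\le2$ and $\operatorname{tr}_CW=0$. The CP maps
$$\Lambda'(Y)=\Gamma Y\Gamma^\dagger,\qquad\Lambda''(Y)=\operatorname{tr}_CW(\tau_C\otimes Y)W^\dagger$$
sum to a channel. For an operator $X$, put
$$\mathcal S_X(\rho)=\mathbb E_k\,D_k\big(XE_k(\rho)X^\dagger\big).$$
The *effective channel* of the attack is $\tilde\Lambda=\mathcal S_V$.

**Definition 2.2** ([AM17, Maj18]). A scheme is *ε-non-malleable* (ε-NM) if for all attacks and all states $\rho_{ABR}$,
$$I(AR:\tilde B)_{\tilde\Lambda(\rho)}\le I(AR:B)_\rho+h(p_=)+\varepsilon,\qquad p_==\operatorname{tr}\Lambda'(\rho_B).$$

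The ideal effective channel of [AM17, Maj18] is
$$\tilde\Lambda^{\rm exact}=\mathrm{id}\otimes\Lambda'+\Theta\otimes\Lambda'',\qquad\Theta=\frac{|C|^2\langle D_K(\tau)\rangle-\mathrm{id}}{|C|^2-1}.$$
Here $\Theta$ is itself an effective channel, that of a uniformly random non-identity Weyl operator. If a test accepts $\rho$ with certainty and $\langle D_K(\tau)\rangle(\rho)$ with probability $x$, it accepts $\Theta(\rho)$ with probability
$$\frac{|C|^2x-1}{|C|^2-1}\le x. \tag{2.3}$$

**Definition 2.3** ([GYZ17]). A scheme is *δ-totally authenticating* if for every attack there is a CP map $\Lambda^{\rm acc}_{B\to\tilde B}$ such that for all $\rho_{AB}$,
$$\mathbb E_k\big\|\Pi_{\rm acc}D_k(VE_k(\rho)V^\dagger)\Pi_{\rm acc}-\Lambda^{\rm acc}(\rho)\big\|_1\le\delta,\qquad\Pi_{\rm acc}=\mathbb 1-|\bot\rangle\langle\bot| .$$

The following is a variant of a lemma in [AM17].

**Lemma 2.4.** *We have $D_k(YE_k(X))=E_k^\dagger(Y)X$ for all $X,Y$. Hence, with $\hat W=(E_K^\dagger\otimes\mathrm{id})(W)$,*
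$$\tilde\Lambda(\rho)=\Lambda'(\rho)+\hat W\rho\,\Gamma^\dagger+\Gamma\rho\,\hat W^\dagger+\mathcal S_W(\rho).$$

*Proof.* Take Kraus operators $K_i$ of $E_k$ and $L_j$ of $D_k$, with each $L_j$ mapping into $\mathcal H_A$ or into $\mathbb C|\bot\rangle$. Correctness gives $L_jK_i=c_{ji}\mathbb 1$, with $c_{ji}=0$ in the second case. Thus
$$\sum_j\bar c_{ji}L_j=\sum_jK_i^\dagger L_j^\dagger L_j=K_i^\dagger,$$
and $D_k(YE_k(X))=\sum_{ij}\bar c_{ji}L_jYK_iX=E_k^\dagger(Y)X$. ∎

## 3 An entropy inequality

A large overlap of $\sigma_{A\hat A}$ with $\phi^+$ forces $I(A:\hat A|G)_\sigma$ to be large for every extension. This follows from the theory of squashed entanglement [CW04]. We need a version in which the overlap is only *heralded* by a measurement on $G$.

Such a statement cannot hold without a threshold. Entanglement swapping heralds $\phi^+$ with probability $|A|^{-2}$ in an exact Markov chain. The bound below becomes non-trivial just above this point.

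**Lemma 3.1.** *Let $\Pi$ be a projector on $G$ with probability $\pi>0$ in the state $\sigma_{A\hat AG}$, and let $\nu$ be the state conditioned on $\Pi$. Then*
$$I(A:\hat A|G)_\sigma\ge-2\pi H(A|\hat A)_\nu-h(\pi).$$

*Proof.* Let $\mathcal P$ be the pinching with respect to $\Pi$. For a set of systems $S$ containing $G$, put
$$\Delta_S=H(\mathcal P\sigma_S)-H(\sigma_S)=D(\sigma_S\|\mathcal P\sigma_S).$$
By data processing, $\Delta_S$ increases with $S$, and it equals $h(\pi)$ on a purification. Pinching therefore raises the conditional mutual information by
$$\Delta_{AG}+\Delta_{\hat AG}-\Delta_{A\hat AG}-\Delta_G\le h(\pi).$$
After pinching, it is at least $\pi I(A:\hat A|G)_\nu$. Weak monotonicity and strong subadditivity give $H(A|G)_\nu-H(A|\hat AG)_\nu\ge-2H(A|\hat A)_\nu$. ∎

**Theorem 3.2.** *Let $|A|=|\hat A|=d=2^n$ and $L=256n$. For a state $\sigma_{A\hat AG}$ and a projector $\Pi_G$, put*
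$$s=\operatorname{tr}\sigma\phi^+,\qquad\pi=\operatorname{tr}\sigma\Pi,\qquad w=\operatorname{tr}\sigma(\phi^+\otimes\Pi).$$
*If $w>0$ and $w\ge s\pi$, then*
$$I(A:\hat A|G)_\sigma\ge w\log\frac{w^2d^2}{L^2\pi}. \tag{3.1}$$
*In particular, taking $\Pi=\mathbb 1$,*
$$I(A:\hat A|G)_\sigma\ge2s\log(sd/L). \tag{3.2}$$

*Proof.* We may assume $w^2d^2>L^2\pi$. As $w\le\pi\le1$, this gives $\pi>d^{-2}$ and $\pi/w<d/L$. Hence $t=\lceil\log(n\pi/w)\rceil$ lies between $0$ and $n$.

We run a hashing test as in [BDSW96]. Apply $U\otimes\bar U$ for a uniformly random Clifford unitary $U$. Then measure the first $t$ qubits on each side in the computational basis, leaving systems $A'$ and $\hat A'$. Let $G'$ consist of $G$, the choice of $U$ and both outcomes, and let $p$ be the probability that the outcomes agree. Data processing and the chain rule give
$$I(A:\hat A|G)_\sigma\ge p\,I(A':\hat A'|G')_{\rm agree}.$$

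Averaged over $U$, the part of the state on which $\Pi$ holds has marginal
$$w\phi^++(\pi-w)\frac{\mathbb 1-\phi^+}{d^2-1}.$$
The second term passes the test with probability at most $2^{-t}$. Let $q$ be the probability that the outcomes agree and $\Pi$ holds. Then
$$w\le q\le w(1+1/n),\qquad p\le s+2^{-t}\le2w/\pi .$$

The state $\nu_{A'\hat A'}$ conditioned on both events has maximally mixed marginals. It is a mixture containing $\phi^+$ with weight $w/q$, so $H(A'\hat A')_\nu\le1+2(1-w/q)(n-t)$. It follows that
$$-qH(A'|\hat A')_\nu\ge w(n-t)-(q-w)(n-t)-q\ge w(n-t-3).$$
Using $h(x)\le x\log(e/x)$ and $\log(1/\pi)\le2n$, we also get
$$p\,h(q/p)\le q\log(2e/\pi)\le w\big(\log(1/\pi)+7\big).$$

Now apply Lemma 3.1 to the state conditioned on agreement:
$$I(A:\hat A|G)_\sigma\ge w\big(2n-2t-13+\log\pi\big)\ge w\log\frac{w^2d^2}{2^{15}n^2\pi}.\qquad∎$$

> **Summary of Chapter 3**
> - Heralded entanglement forces conditional mutual information once it exceeds, by a factor polynomial in $n$, what entanglement swapping provides.

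## 4 Security from approximate non-malleability

In this chapter the scheme is ε-NM and $|A|\ge2$. We first treat adversaries without side information, with no loss of dimension factors. Lemma 2.1 then extends the bounds to all adversaries.

### 4.1 Attacks without side information

**Lemma 4.1.** *Let $X:\mathcal H_C\to\mathcal H_C\otimes\mathcal H_{\tilde B}$ satisfy $\operatorname{tr}_CX=0$, and let $\omega=\mathcal S_X(\rho_{AR})$. Then*
$$\beta\big(\omega,\Theta(\rho)\otimes\omega_{\tilde B}\big)\le2\|X\|\sqrt\varepsilon .$$

*Proof.* By scaling, assume $\|X\|=1$. Let $Y$ cyclically shift an eigenbasis of $X^\dagger X$. Then $X\oplus Y(\mathbb 1-X^\dagger X)^{1/2}$ is an isometry into $\mathcal H_C\otimes(\mathcal H_{\tilde B}\oplus\mathbb C)$ with vanishing partial trace over $C$. Call its effective output $\bar\omega$.

Consider the attack that records a fair coin, and applies either this isometry or a random non-identity Weyl operator. It has $p_==0$, so its output has mutual information at most ε. With $\mu$ the $AR$-marginal of that output,
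$$\tfrac12\beta(\bar\omega,\mu\otimes\bar\omega_{\tilde B})^2+\tfrac12\beta(\Theta(\rho),\mu)^2\le\varepsilon .$$
The triangle inequality gives $\beta(\bar\omega,\Theta(\rho)\otimes\bar\omega_{\tilde B})\le2\sqrt\varepsilon$. Now project onto $\mathcal H_{\tilde B}$. ∎

The first part of the next lemma uses the ciphertext extraction attack of [AM17].

**Lemma 4.2.** *Let $\zeta=E_K(\tau_A)$. Then*
$$\|E_K-\langle\zeta\rangle\|_\diamond\le16\sqrt\varepsilon,\qquad\|\zeta-\tau_C\|_1\le2/|A|+4\sqrt\varepsilon .$$

*Proof.* Apply Lemma 4.1 to the contraction
$$X|v\rangle=(\mathbb 1-\phi^+_{B_1B_2})\,|v\rangle_{B_1}|\phi^+\rangle_{CB_2},$$
which has $\operatorname{tr}_CX=0$. Its output satisfies
$$\omega_{B_1R}=(1-2|C|^{-2})E_K(\rho_{AR})+|C|^{-2}\tau\otimes\rho_R .$$
By (2.1), $\|E_K(\rho_{AR})-E_K(\rho_A)\otimes\rho_R\|_1\le8\sqrt\varepsilon$. Use this for an equal mixture of $\rho_{AR}$ and $\tau_A\otimes\rho_R$, flagged in the reference system. The triangle inequality gives the first claim.

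For the second claim, let $S=\operatorname{sign}(\zeta-\tau)$ and $Y=S-\operatorname{tr}(S\tau)\mathbb 1$. Then $Y$ is traceless, $\|Y\|\le2$ and $\operatorname{tr}Y\zeta=\|\zeta-\tau\|_1$. The form
$$b(X,X')=\mathbb E_k\langle\phi^+|D_k\big(XE_k(\phi^+)X'^\dagger\big)|\phi^+\rangle$$
is positive semidefinite. We have $b(\mathbb 1,\mathbb 1)=1$, and $b(Y,\mathbb 1)=\operatorname{tr}Y\zeta$ by Lemma 2.4. Therefore
$$\operatorname{tr}Y\zeta\le\sqrt{b(Y,Y)}\le2\sqrt{\langle\phi^+|\Theta(\phi^+)|\phi^+\rangle}+4\sqrt\varepsilon\le2/|A|+4\sqrt\varepsilon .$$
The first inequality is Cauchy–Schwarz, the second is Lemma 4.1 with (2.1), and the third is (2.3). ∎

### 4.2 Characterization of the effective channel

**Theorem 4.3.** *Consider any attack on an ε-NM scheme. If $\rho_{ABR}$ has Schmidt number at most $r$ across $AR:B$, then*
$$\|\tilde\Lambda(\rho)-\tilde\Lambda^{\rm exact}(\rho)\|_1=O\big(r\sqrt\varepsilon+1/|A|\big).$$
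*Consequently $\|\tilde\Lambda-\tilde\Lambda^{\rm exact}\|_\diamond=O(|A|\sqrt\varepsilon+1/|A|)$.*

*Proof.* The adjoint of $\langle\tau\rangle$ annihilates $W$, so $\|\hat W\|\le2\|E_K-\langle\tau\rangle\|_\diamond$. By Lemma 4.2, the two cross terms in Lemma 2.4 are $O(\sqrt\varepsilon+1/|A|)$.

Let $\Lambda''_\zeta$ be $\Lambda''$ with $\tau_C$ replaced by $\zeta$. Then $\|\Lambda''_\zeta-\Lambda''\|_\diamond\le4\|\zeta-\tau\|_1$, which is of the same order.

It remains to bound $\Delta=\mathcal S_W-\Theta\otimes\Lambda''_\zeta$. On a pure product state $\psi_{AR}\otimes\chi_B$, apply Lemma 4.1 to $X=W|\chi\rangle$. By (2.1), the output $\omega$ is within $16\sqrt\varepsilon$ of $\Theta(\psi)\otimes\omega_{\tilde B}$. By Lemma 4.2, $\omega_{\tilde B}=\operatorname{tr}_CXE_K(\psi_A)X^\dagger$ is within $64\sqrt\varepsilon$ of $\Lambda''_\zeta(\chi)$. Lemma 2.1 now gives $\|\Delta(\rho)\|_1\le320\,r\sqrt\varepsilon$.

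For the diamond norm, regard $R$ as a part of $B$ on which the attack acts trivially. Then $r\le|A|$. ∎

Because of the term $1/|A|$, this theorem does not replace the zero-error characterization of [AM17] in fixed dimension.

### 4.3 Authentication

Let a scheme have plaintext $AT$. Its *tagged version* encrypts $A$ together with a state $|t\rangle_T$, and rejects unless it finds $|t\rangle$ after decryption.

**Theorem 4.4.** *For every ε-NM scheme with plaintext $AT$, there is a basis vector $|t\rangle$ for which the tagged version is δ-totally authenticating, with*
$$\delta^2=O\Big(\frac1{|T|}+|A|\varepsilon+|A|\sqrt{\varepsilon/|T|}\Big).$$
*If the scheme is unitary, every unit vector $|t\rangle$ works. For $|T|\ge|A|\to\infty$, the error vanishes whenever $|A|\varepsilon\to0$.*

*Proof.* Let $\Pi_t=\mathbb 1_A\otimes|t\rangle\langle t|$, and choose $t$ with $\operatorname{tr}\Pi_tD_K(\tau)\le1/|T|$. Some basis vector has this property, and for a unitary scheme every unit vector does. By (2.3), the number $\theta=\operatorname{tr}\Pi_t\Theta(\rho\otimes t)$ is independent of $\rho$ and at most $1/|T|$.

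Put $f(\rho)=\operatorname{tr}\Pi_t\mathcal S_W(\rho\otimes t)$ and $\bar f(\rho)=\operatorname{tr}\mathcal S_W(\rho\otimes t)\le4$. On pure product states, Lemma 4.1 gives $|f^{1/2}-(\theta\bar f)^{1/2}|\le4\sqrt\varepsilon$, and hence $|f-\theta\bar f|\le16(\varepsilon+\sqrt{\varepsilon\theta})$. By Lemma 2.1, every state $\rho_{AB}$ satisfies
$$f(\rho)\le4\theta+64|A|\big(\varepsilon+\sqrt{\varepsilon\theta}\big).$$

Purify $\rho$, and dilate encryption and decryption. By correctness, the accepted part of the final vector for key $k$ is
$$\Gamma|\rho\rangle\otimes|a_k\rangle+|e_k\rangle .$$
Here $|a_k\rangle$ is a unit vector on the tag and the discarded systems, and $|e_k\rangle$ is the contribution of $W$, so $\mathbb E_k\|e_k\|^2=f(\rho)$. Both the whole vector and its first term have norm at most one. The corresponding rank-one operators therefore differ by at most $2\|e_k\|$ in trace norm. Taking $\Lambda^{\rm acc}=\Lambda'$ gives error at most $2\sqrt{f(\rho)}$. ∎

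> **Summary of Chapter 4**
> - For long messages, a vanishing ε suffices against separable side information.
> - Against arbitrary side information, $\varepsilon\ll|A|^{-2}$ gives the ideal effective channel.
> - With a suitable tag at least as long as the message, $\varepsilon\ll|A|^{-1}$ gives total authentication.

## 5 Attacks with entangled side information

We now construct insecure schemes with small ε. The main task is to verify Definition 2.2 for all states $\rho_{ABR}$, including partly entangled ones. The idea is that a successful attack certifies entanglement that the adversary already had. Throughout, $|A|=d=2^n$, $|C|=M$ and $G=R\tilde B$.

### 5.1 A criterion for non-malleability

All schemes below have $E_K=\langle\tau_C\rangle$, so they are perfectly secret. Then $\hat W=0$, and
$$\tilde\Lambda(\rho)=\Lambda'(\rho)+\mathcal S_W(\rho),\qquad\operatorname{tr}_A\mathcal S_W(\rho)=\Lambda''(\rho_{BR}). \tag{5.1}$$
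Write $p=p_=$. If $p=1$, non-malleability follows from data processing, so we assume $p<1$.

**Lemma 5.1.** *Let $\mathcal F_{B\to\hat A\tilde B}$ be CP with $\operatorname{tr}_{\hat A}\mathcal F=\Lambda''$, and put $\sigma=\mathcal F(\rho)/(1-p)$. For any state $\omega_{AG}$ with $\omega_G=\sigma_G$, the state $\xi=\Lambda'(\rho)+(1-p)\omega$ satisfies*
$$I(AR:\tilde B)_\xi-I(AR:B)_\rho-h(p)\le(1-p)\big[I(A:\tilde B|R)_\omega-I(A:\hat A|G)_\sigma\big].$$

*Proof.* Let $I_=$ be the value of $I(AR:\tilde B)$ in $\Lambda'(\rho)/p$, or zero if $p=0$. Giving both sides a classical flag for the two summands of $\xi$ shows
$$I(AR:\tilde B)_\xi\le h(p)+pI_=+(1-p)\big[I(R:\tilde B)_\omega+I(A:\tilde B|R)_\omega\big].$$
The pair $(\Lambda',\mathcal F)$ is an instrument on $B$. Data processing and the chain rule give
$$I(AR:B)_\rho\ge pI_=+(1-p)\big[I(R:\tilde B)_\sigma+I(A:\hat A|G)_\sigma\big].$$
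Subtract the second inequality from the first. ∎

**Definition 5.2.** Operators $0\le Q_k\le\mathbb 1_C$ have *hitting constant* $c>0$ if for all traceless $X$ on $C$,
$$\mathbb E_k\operatorname{tr}\big[Q_kXE_k(\tau_A)X^\dagger\big]\le\frac c{d^2}\operatorname{tr}X\tau_CX^\dagger .$$

The next lemma is a form of the duality between min-entropy and singlet fraction [KRS09].

**Lemma 5.3.** *Let $Q_k$ have hitting constant $c$, and put $\mathcal N(\rho)=\mathbb E_k\operatorname{tr}_C[Q_kWE_k(\rho)W^\dagger]$. There is a map $\mathcal F$ as in Lemma 5.1, with $|\hat A|=d$, such that for all $\rho_{ABR}\ge0$,*
$$\mathcal N(\rho)\le c\,\langle\phi^+|\mathcal F(\rho)|\phi^+\rangle_{A\hat A}.$$

*Proof.* Expand $W=\sum_jX_j\otimes w_j$, with traceless $X_j$ satisfying $\operatorname{tr}X_j\tau X_l^\dagger=\delta_{jl}$. Then
$$\Lambda''(Y)=\sum_jw_jYw_j^\dagger,\qquad\mathcal N(\tau_A\otimes Y)=\sum_{jl}q_{jl}\,w_jYw_l^\dagger,$$
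where the matrix $(q_{jl})$ is at most $c/d^2$ times the identity.

Define $\mathcal F_0(Y)=(d^2/c)\,\mathcal N(\phi^+_{A\hat A}\otimes Y)$. By the above, $\Lambda''-\operatorname{tr}_{\hat A}\mathcal F_0$ is CP. The teleportation identity gives $\langle\phi^+|\mathcal F_0(\rho)|\phi^+\rangle=\mathcal N(\rho)/c$. Take $\mathcal F=\mathcal F_0+\tau_{\hat A}\otimes(\Lambda''-\operatorname{tr}_{\hat A}\mathcal F_0)$. ∎

We will use the *Clifford code*. Its encoding isometry $U$ appends zeros and applies a uniformly random Clifford unitary. It has $E_K=\langle\tau\rangle$ and two further standard properties.

- For a Pauli operator $S\ne\mathbb 1$, the matrix $U^\dagger SU$ is zero or unitary. It is unitary with probability $(dM-1)/(M^2-1)\le d/M$.
- For distinct Pauli operators, $\mathbb E\big[U^\dagger SU\otimes(U^\dagger S'U)^\dagger\big]=0$.

Expanding $X$ in Pauli operators shows that the projectors $UU^\dagger$ have hitting constant $d^3/M$.

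### 5.2 Key recovery

We want encoding isometries whose Choi states form an orthonormal basis, as in superdense coding, and whose ranges are nevertheless hard to hit. The attack resembles the one-query attack of Boneh and Zhandry on pairwise independent authentication codes [BZ13]. We remove other structure by field inversion, a familiar tool in block cipher design [Nyb93].

Let $M=d^{20}$, and identify $\mathbb F_d$ and $\mathbb F_M$ additively with bit strings. For $y\in\mathbb F_M$ put $y^*=y^{-1}$, with $0^*=0$. Split the first $6n$ bits of $z\in\mathbb F_M$ into $n$-bit blocks $z_1,\dots,z_4$ and a $2n$-bit block $z_5$. Let $g(z_5)\in\mathbb F_d\setminus\{0\}$ be the binary expansion of $1+(z_5\bmod(d-1))$. Each value of $g$ has at most $d+2$ preimages.

For $a,x\in\mathbb F_d$ define
$$\eta_z(a,x)=(-1)^{z_1\cdot x+z_2\cdot x^3+z_3\cdot a+(g(z_5)a)\cdot x}\;i^{\langle z_4,x\rangle}.$$
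The dot is the inner product modulo 2, and $\langle\cdot,\cdot\rangle$ is the inner product over the integers. For a uniform key $(a,b)\in\mathbb F_d\times\mathbb F_M$, set
$$U_{a,b}|x\rangle=\frac1{\sqrt M}\sum_{y\in\mathbb F_M}(-1)^{b\cdot y}\eta_{y^*}(a,x)\,|y\rangle. \tag{5.2}$$

This is an efficient isometry. Append uniform superpositions for all bits of $z$ except $z_1$, and apply the phases that do not involve $z_1$. Then turn $x$ into $z_1$ with Hadamard gates, invert in $\mathbb F_M$, and apply $(-1)^{b\cdot y}$.

**Lemma 5.4.** *Let $n\ge2$.*

1. *The key can be read efficiently and with certainty from $U_{a,b}|\phi^+\rangle$, and $E_K=\langle\tau\rangle$.*
2. *The projectors $U_{a,b}U_{a,b}^\dagger$ have hitting constant $1+3/d$.*

*Proof.* For each $z$, the matrix $(\eta_z(a,x)/\sqrt d)_{a,x}$ is a Walsh–Hadamard transform, up to phases and multiplication of $a$ by $g(z_5)$. Undo it on the purifying system, controlled on $y$. This leaves
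$$M^{-1/2}\sum_y(-1)^{b\cdot y}|y\rangle\otimes|a\rangle,$$
from which $a$ and $b$ can be measured. The $dM$ Choi states are thus an orthonormal basis, and their average is maximally mixed. This proves the first claim.

For the second, define the functions
$$f^v_{a,x,x'}(y)=\overline{\eta_{(y+v)^*}(a,x)}\;\eta_{y^*}(a,x'),\qquad v\in\mathbb F_M.$$
Averaging over $b$ separates the shifts $v$:
$$\frac1d\,\mathbb E_{a,b}\|U_{a,b}^\dagger XU_{a,b}\|_2^2=\frac1{d^2}\sum_v\sum_{a,x,x'}\big|\mathbb E_y\,X_{y+v,y}\,f^v_{a,x,x'}(y)\big|^2 .$$
The terms with $v=0$ and $x=x'$ vanish, since $X$ is traceless. Also $\sum_v\mathbb E_y|X_{y+v,y}|^2=\operatorname{tr}X\tau X^\dagger$. It therefore suffices to show that, for each $v$, the Gram matrix of the remaining functions in $L^2(y)$ has norm at most $1+3/d$.

*The case $v=0$.* Put $\delta=x+x'\neq0$. Averaging over $z_1$ and $z_2$ makes two functions orthogonal unless they have the same $\delta$ and the same $x^3+x'^3=\delta^3+\delta xx'$. These two values determine the unordered pair $\{x,x'\}$. The two orderings are orthogonal too, because they produce the factor $(-1)^{z_4\cdot\delta}$.

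For fixed $(x,x')$, the Gram matrix in $a$ is $\sum_{\gamma\ne0}\Pr[g=\gamma]\,|\chi_\gamma\rangle\langle\chi_\gamma|$, where $\chi_\gamma(a)=(-1)^{(\gamma a)\cdot\delta}$. These characters are distinct and have squared length $d$. The norm is at most $d(d+2)/d^2=1+2/d$.

*The case $v\neq0$.* Let $\mathrm{Tr}$ be the trace from $\mathbb F_M$ to $\mathbb F_2$. For $(\mu,\nu)\ne(0,0)$ we claim
$$\Big|\sum_y(-1)^{\mathrm{Tr}(\mu y^*+\nu(y+v)^*)}\Big|\le2\sqrt M+3\le3\sqrt M. \tag{5.3}$$
For $y\notin\{0,v\}$ substitute $u=(y+v)/y$. Then $y^*=(1+u)/v$ and $(y+v)^*=(1+u^{-1})/v$. Up to a sign and three terms, the sum becomes the Kloosterman sum $\sum_{u\ne0}(-1)^{\mathrm{Tr}((\mu u+\nu u^{-1})/v)}$. Its modulus is at most $2\sqrt M$ [LN97, Theorem 5.45].

The inner product of two functions with distinct indices has the form $\mathbb E_yF((y+v)^*)F'(y^*)$. Here $F$ and $F'$ have modulus one and depend on $6n$ bits, so each has Fourier $\ell_1$-norm at most $d^3$. At least one of them has mean zero, as is seen by averaging over $z_1$ or $z_3$. By (5.3), the inner product has modulus at most $3d^6/\sqrt M=3d^{-4}$. There are $d^3$ functions, so the Gram matrix has norm at most $1+3/d$. ∎

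We need a hitting constant below one. Let $\Sigma_\lambda$ be the scheme whose key selects an isometry $U_k$ from (5.2) with probability $\lambda$, and from the Clifford code otherwise. Decryption applies $U_k^\dagger$ on the range of $U_k$ and rejects elsewhere.

**Theorem 5.5.** *Let $0<\lambda\le1-4/d$ be rational. The scheme $\Sigma_\lambda$ encrypts $n$ qubits into $20n$ qubits, is perfectly secret, and is ε-NM with*
$$\varepsilon=O\big(n\,2^{-\alpha(\lambda)n}\big),\qquad\alpha(\lambda)=\frac{2(1-\lambda)}{2+\lambda}.$$
*If the plaintext is maximally entangled with her side information, an efficient adversary recovers the key with probability at least $\lambda$. She can then have any plaintext accepted.*

*Proof.* Secrecy and the attack follow from Lemma 5.4. The projectors $U_kU_k^\dagger$ have hitting constant $c=\lambda+4/d\le1$.

Take $\mathcal F$ from Lemma 5.3, and put
$$\sigma=\frac{\mathcal F(\rho)}{1-p},\qquad\omega=\frac{\mathcal S_W(\rho)}{1-p},\qquad s=\operatorname{tr}\sigma\phi^+ .$$
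The acceptance probability $f$ in $\omega$ is at most $cs$. On rejection the plaintext is a fixed state, so
$$I(A:\tilde B|R)_\omega\le h(f)+2fn\le cs\log\frac{ed^2}{cs}.$$
If $s=0$ this vanishes. Otherwise write $s=2^{-u}$ and
$$u_0=\frac{2(1-c)n-\log(eL^2)}{2+c}.$$
Subtracting (3.2) and using $c\log(e/c)\le\log e$ yields
$$I(A:\tilde B|R)_\omega-I(A:\hat A|G)_\sigma\le(2+c)\,2^{-u}(u-u_0)\le3L\,d^{-\alpha(c)}. \tag{5.4}$$
The last step uses $x2^{-x}<0.54$ and $2^{-u_0}\le\sqrt e\,L\,d^{-\alpha(c)}$. Finally $\alpha(c)\ge\alpha(\lambda)-6/d$, so (5.1) and Lemma 5.1 finish the proof. ∎

Taking $\lambda=0.99$ gives exponentially small ε. Taking $\lambda=1-1/\lceil\sqrt n\rceil$ gives negligible ε and key recovery with probability tending to one.

**Remark 5.6.** The undiluted scheme (5.2) also separates two notions of authentication. A separable state has overlap at most $1/d$ with $\phi^+$. By Lemma 5.3 and the last paragraph of the proof of Theorem 4.4, the scheme satisfies Definition 2.3 with error $O(d^{-1/2})$ on all separable inputs $\rho_{AB}$. This includes the setting of [BCG+02]. With entangled side information, as allowed in [DNS12, GYZ17], its key is recovered with certainty.

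### 5.3 Unitary schemes

**Theorem 5.7.** *For $\lambda$ as in Theorem 5.5, there is a unitary, not necessarily efficient, scheme on $20n$ qubits that is $O(n2^{-\alpha(\lambda)n})$-NM and whose version tagged with $|0\rangle^{\otimes19n}$ is $\Sigma_\lambda$. This tagged version is not δ-totally authenticating for any $\delta<\lambda-1/d$.*

As $\alpha(\lambda)\to1$ for $\lambda\to0$, tagging can fail with constant error for every exponent $\kappa<1$.

*Proof.* Identify $\mathcal H_A$ with $\mathcal H_A\otimes|0\rangle_T$, and let $P$ be its projector. Put $P^\perp=\mathbb 1-P$, $M'=M-d$ and $\tau'=P^\perp/M'$. Fix isometries $J_k$ from the range of $P^\perp$ onto the orthogonal complement of the range of $U_k$. Encrypt with
$$\hat U=U_kP+J_k\Omega P^\perp .$$
Here $\Omega$ is drawn from a finite exact 2-design in dimension $M'$, which exists by [SZ84], and is multiplied by a random cube root of unity. Since $\Sigma_\lambda$ has maximally mixed ciphertexts and $\mathbb E_kU_kU_k^\dagger=d\tau$, we again have $E_K=\langle\tau\rangle$.

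Split $\hat U^\dagger W\hat U$ into blocks $W_{ij}$, where the indices $0$ and $1$ refer to $P$ and $P^\perp$. In $\mathcal S_W(\rho)$, the random phase removes all cross terms except those between $W_{00}$ and $W_{11}$. We estimate the terms other than $\mathcal M=\mathbb E\,W_{00}\rho W_{00}^\dagger$.

- We have $\mathbb E_\Omega W_{11}=P^\perp\otimes\Gamma_k$, where $\Gamma_k=-\operatorname{tr}_C(U_kU_k^\dagger W)/M'$ has norm at most $2d/M'$. So the remaining cross terms are $O(d/M)$.
- The $W_{01}$ term has trace at most $d/M'$. This follows from $J_k\tau'J_k^\dagger\le(M/M')\tau$ and $\mathbb E_kU_kU_k^\dagger=d\tau$.
- The $W_{10}$ term has the form $\tau'\otimes(\cdot)$.
- By Schur's lemma, the $W_{11}$ term for fixed $k$ is
$$\Gamma_k\rho'\Gamma_k^\dagger+\Big(\frac{M'^2\langle\tau'\rangle-\mathrm{id}}{M'^2-1}\otimes\Lambda_k\Big)(\rho'),\qquad\rho'=P^\perp\rho P^\perp,$$
with $\|\Lambda_k\|_\diamond\le4$. This has the form $\tau'\otimes(\cdot)$ up to $O(d/M)$.

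The $G$-marginal is fixed by (5.1). Hence $\mathcal S_W(\rho)$ is within $O(d/M)$ of
$$(1-p)\,\omega:=\mathcal M+\tau'\otimes\big(\Lambda''(\rho_{BR})-\mathcal N(P\rho P)\big).$$
Here and below, $\mathcal N$, $\mathcal F$ and $c$ are those of the scheme $\Sigma_\lambda$.

Let $\mathcal R(X)=PXP+\operatorname{tr}(P^\perp X)\tau_A$, a channel from $AT$ to $A$. By Lemma 5.3,
$$\mathcal N(P\rho P)\le\mathcal N(\mathcal R\rho)\le c\,\langle\phi^+|\mathcal F(\mathcal R\rho)|\phi^+\rangle\le\Lambda''(\rho_{BR}).$$
Thus $\omega$ is a state. Its weight on $P$ is at most $cs$, where $s=\operatorname{tr}\mathcal R(\sigma)\phi^+$ and $\sigma=\mathcal F(\rho)/(1-p)$. By data processing, $I(AT:\hat A|G)_\sigma\ge I(A:\hat A|G)_{\mathcal R(\sigma)}$.

The derivation of (5.4) now applies, with $\tau'$ in place of $\bot$. Lemma 5.1 gives the desired bound for $\Lambda'(\rho)+(1-p)\omega$. The true output is $O(d/M)$-close to this state and has the same $G$-marginal. The Alicki–Fannes inequality for $I(AT:\tilde B|R)$ adds only $O(nd/M)$.

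For the last claim, let the adversary of Theorem 5.5 inject $|0\rangle_A$. This message is accepted with probability at least $\lambda$. A trace non-increasing map acting only on $B$ produces it from $\phi^+_{AB}$ with probability at most $1/d$. An arbitrary CP simulator does no better if its error is below $\lambda-1/d$: to see this, let the adversary also discard $B$ after replacing it with a fresh register, and compare on the inputs $\phi^+_{AB}$ and $\tau_A\otimes\tau_B$ as follows. The simulator is then given by an operator $K\ge0$ on $B$, and its output on $\phi^+$ has weight $\langle0|K^T|0\rangle/d$ on $|0\rangle$. Error δ on product inputs forces $\|K\|\le1+\delta$. Since $\operatorname{tr}$ of the real accepted output outside $|0\rangle$ is nonnegative, the error on $\phi^+$ is at least $\lambda-(1+\delta)/d$, which gives $\delta\ge(\lambda-1/d)/(1+1/d)$. ∎

The constant in the last claim needs a qualification. The bound $\lambda-1/d$ is proved for trace non-increasing simulators, which is the intended physical reading of Definition 2.3. If arbitrary CP maps are admitted, the proof gives the slightly smaller bound $(\lambda-1/d)/(1+1/d)$. The threshold $\kappa=1$ is the same in both cases.

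### 5.4 Controlling one bit

A small chance of injecting a whole message gives an information gain linear in that chance. A small bias in a single bit gives only a quadratic gain. This is what doubles the exponent.

**Theorem 5.8.** *There is a perfectly secret scheme from $n$ qubits to $6n$ qubits that is $O(n^34^{-n})$-NM and admits an attack with*
$$\|\tilde\Lambda-\tilde\Lambda^{\rm exact}\|_\diamond\ge1-O(2^{-n}).$$

*Proof.* Encrypt with the Clifford code, where $M=d^6$. For each Hermitian $n$-qubit Pauli operator $P$, let $Z_P=P\otimes Z\otimes\mathbb 1$ act on $C$. Put
$$U'=\frac1d\sum_PZ_P\,U\,P^T .$$
Call $U$ *good* if the ranges of $U$ and of all the $Z_PU$ are mutually orthogonal. This asks that $U^\dagger SU=0$ for at most $2d^2$ non-identity Pauli operators, so it fails with probability at most $2d^{-3}$. For good $U$, the map $U'$ is an isometry with range orthogonal to that of $U$.

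Let $Q_U=(1-1/d)U'U'^\dagger$ for good $U$, and $Q_U=0$ otherwise. With $\xi_0=(|0\rangle\langle0|+|1\rangle\langle1|)/2$, decrypt by
$$D_U(Y)=U^\dagger YU+\operatorname{tr}(Q_UY)\,|0\rangle\langle0|+\operatorname{tr}\big[(\mathbb 1-UU^\dagger-Q_U)Y\big]\,\xi_0 .$$

*The attack.* Swap $B$ with the first $n$ qubits of $C$ and apply $Z$ to the next one. This is the unitary $d^{-1}\sum_PZ_P\otimes P_B$, and it maps $U|\phi^+\rangle$ to $U'|\phi^+\rangle$. The receiver outputs $|0\rangle$ with probability at least $1-1/d$. Since $\langle0|D_K(\tau)|0\rangle\le1/2+2d/M$, the channel $\tilde\Lambda^{\rm exact}$ does so with probability at most $1/2+O(1/d)$.

*The hitting constant.* Expand $Z_PX=\sum_Sx_{P,S}S$ in Pauli operators, and put $Y_S=\sum_Px_{P,S}P^T$. Then $U'^\dagger XU=d^{-1}\sum_SY_SU^\dagger SU$. The two properties of the Clifford code give
$$\frac1d\,\mathbb E\|U'^\dagger XU\|_2^2\le\frac1{d^2}\Big(\sum_P|x_{P,\mathbb 1}|^2+\frac dM\sum_{P,S}|x_{P,S}|^2\Big)\le\frac{1+d^{-3}}{d^2}\operatorname{tr}X\tau X^\dagger .$$
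So the operators $Q_U$ have hitting constant 1.

*Non-malleability.* Take $\mathcal N$ and $\mathcal F$ from Lemma 5.3 for $Q_U$. As before, let $\sigma=\mathcal F(\rho)/(1-p)$ and $\omega=\mathcal S_W(\rho)/(1-p)$. Then
$$N:=\frac{\mathcal N(\rho)}{1-p}\le N_0:=\langle\phi^+|\sigma|\phi^+\rangle\le\sigma_G .$$

Lemma 5.3, applied to $UU^\dagger$, shows that the first term of $D_U$ has weight at most $d^{-3}$ in $\omega$. Replace the plaintext in that term by $\xi_0$. This changes $I(A:\tilde B|R)$ by $O(nd^{-3})$, and yields
$$\omega'=|0\rangle\langle0|\otimes\frac{\sigma_G+N}2+|1\rangle\langle1|\otimes\frac{\sigma_G-N}2 .$$
Substituting $v=\gamma-1$ and $v=1-1/\gamma$ in the two terms of (2.2), we obtain
$$I(A:\tilde B|R)_{\omega'}\le D(\omega'\|\xi_0\otimes\sigma_G)=\log e\int_0^1\frac{\operatorname{tr}(N-v\sigma_G)_+}{1-v^2}\,dv. \tag{5.5}$$

Fix $v\in(0,1)$, and let $\Pi$ project onto the positive part of $N_0-v\sigma_G$. Define $s,\pi,w$ as in Theorem 3.2. The numerator in (5.5) is at most $w-v\pi\le(1-v)w$, so the integrand is at most $w$.

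By the choice of $\Pi$, we have $w\ge v\pi$ and $s-w\le v(1-\pi)$. Together these imply $w\ge s\pi$. If $w>0$, there are two cases.

- If $w^2d^2\ge4L^2\pi$, then (3.1) gives $w\le\frac12I(A:\hat A|G)_\sigma$.
- Otherwise $w^2d^2<4L^2w/v$, so $w<4L^2/(vd^2)$.

The right-hand side of (5.5) is therefore at most
$$\frac{\log e}2\,I(A:\hat A|G)_\sigma+\log e\int_0^1\min\Big(1,\frac{4L^2}{vd^2}\Big)dv\le I(A:\hat A|G)_\sigma+O(n^3/d^2).$$
Lemma 5.1 completes the proof. ∎

> **Summary of Chapter 5**
> - Exponentially small ε and perfect secrecy do not prevent key recovery by a maximally entangled adversary.
> - Tagging a unitary scheme with a prescribed state can fail for every $\kappa<1$.
> - The characterization of the effective channel can fail for every $\kappa<2$.

## Conclusion

For long messages, the entropic definition with vanishing error gives the expected protection against separable side information. Against an adversary entangled with the plaintext, the error has to fall below an exponentially small threshold. The critical exponent is 2 for the effective channel. It is 1 for authentication from a unitary scheme with a long prescribed tag. If only negligible error is available and entangled adversaries matter, the effective-channel condition should be required directly, as in [MSW19].

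Two quantitative questions remain. We do not know whether the trade-off $\alpha(\lambda)$ between the error exponent and the probability of key recovery is optimal for fixed $\lambda$. We also do not know whether Theorem 4.4 is tight for tags shorter than the message.
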